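\documentclass[english,compsoc]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bzero}{\mathbf{0}}

\begin{document}

\title{A Short Proof of the Asymptotic Competitive Bound for Greedy Service Placement with Convex Polynomial Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Service instances in mobile micro-clouds must be placed as they arrive, and they may leave without notice. Wang et al.\ bounded the competitive ratio of greedy placement by $\Omega^{\Omega}+\delta$ for a large number of instances. In their setting, the look-ahead window is fixed, the cost is a convex polynomial of degree $\Omega$ with non-negative coefficients, and both the consumption of an instance and the number of unpredictable departures are bounded. In this paper, we replace their analysis by a one-paragraph argument about a single tangent plane, followed by one standard convexity estimate. Under the same assumptions, we obtain the factor $\Omega^{\Omega}+\delta$ on every input, up to an additive constant. The constant can be dropped once the total load is large, which gives their theorem whenever the load grows with the number of instances. This growth is used in the original proof but is missing from the original statement. Two examples show that the statement is false without it.
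\end{abstract}
\begin{IEEEkeywords}
Competitive analysis, convex costs, edge computing, greedy algorithm, online resource allocation
\end{IEEEkeywords}
}

\maketitle

\section{Introduction}

A mobile micro-cloud is a small group of servers near the users of a wireless network. An operator of several such clouds must decide where each service instance runs in each timeslot. Hosting and migrating instances both incur costs, which may grow faster than linearly with the load. Wang, Urgaonkar, He, Chan, Zafer, and Leung \cite{Wang} proposed a greedy rule for this task: give each arriving instance the sequence of locations that adds least to the predicted cost of the current look-ahead window.

Their main theorem \cite[Proposition 4]{Wang} concerns convex polynomial costs of degree $\Omega$ with non-negative coefficients, bounded resource consumptions, and a bounded rate of unpredictable departures. It asserts that the rule is $O(1)$-competitive, and that it is $(\Omega^{\Omega}+\delta)$-competitive for any $\delta>0$ when there are sufficiently many instances. The proof occupies two appendices with nine lemmas. It first bounds the cost in terms of two ratios involving gradients, and then computes limits of these ratios as all loads tend to infinity. We show that the ratios and the limits can both be avoided.

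\subsection{Related Work}

Greedy assignment with power costs was analyzed by Awerbuch et al.\ \cite{Awerbuch} and Caragiannis \cite{Caragiannis}. The shortest proofs that we know are those of Kesselheim, Molinaro, and Singla \cite[Theorem 1.2]{KMS} for supermodular powers of norms, and of Li, Li, and Nagarajan \cite{LLN} for sums of powers with different exponents. They give the factor $(2^{1/\Omega}-1)^{-\Omega}$ with no additive term. They do not treat departures, and they do not reach $\Omega^{\Omega}$. For $\Omega=2$, their factor is $3+2\sqrt{2}$ rather than $4$.

The factor $\Omega^{\Omega}$ is known for \emph{divisible} demands and separable costs, from Harks et al.\ \cite{Harks} and from the dual-fitting analysis of Gupta, Krishnaswamy, and Pruhs \cite{GKP}. In the present problem, instances are indivisible and may depart unpredictably. For this setting we know of no earlier proof other than that in \cite{Wang}.

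Our basic tools are not new. Charging greedy increments to a gradient and finishing with a tangent plane is the method of \cite[Appendix C]{Wang}. It is closely related to the duality arguments for monotone gradients in \cite{Buchbinder}. The estimate (\ref{eq:mix}) below is standard and appears, for example, in the proof of \cite[Lemma 2]{LLN}. Molinaro \cite{Molinaro1,Molinaro2} shifts loads by a constant vector in the design of smoothed algorithms, and interprets the shift as extra jobs in \cite{Molinaro1}. Our contribution is to use such a shift only in the analysis, where it absorbs indivisibility and departures together and preserves the constant $\Omega^{\Omega}$.

\subsection{Main Contributions}

We keep the algorithm and the assumptions of \cite[Proposition 4]{Wang}. The results are the following.
\begin{enumerate}
\item We prove a \emph{performance gap}: the online cost is at most the cost of the optimal load, padded by a constant vector and multiplied by $\Omega$ (Proposition \ref{prop:gap}).
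\item We deduce the factor $\Omega^{\Omega}+\delta$ up to an additive constant on every input, and with no additive constant when the total local load is large (Proposition \ref{prop:ratio}). The original argument needs every load to be large. If running instances consume at least a fixed positive amount, we also get the rate $\Omega^{\Omega}+O(M^{-1/\Omega})$ for $M$ instances.
\item We show that the original statement needs a \emph{growth condition}. The last step of \cite[Appendix D]{Wang} infers large loads from a large number of instances, although consumptions may be arbitrarily small. If such inputs are admitted, both assertions of the theorem fail.
\end{enumerate}
The proofs use no result of \cite{Wang} or of the other papers above.

Section \ref{sec:model} sets up the model. Section \ref{sec:online} contains the algorithm and the entire proof of the main theorem. Section \ref{sec:examples} gives the counterexamples, and Section \ref{sec:conclusions} concludes. The appendix treats the intermediate bound of \cite{Wang} for general convex costs, which our main proof does not need.

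\section{Problem Formulation}
\label{sec:model}

Fix $K$ clouds and one look-ahead window of $T$ slots. Inequalities between vectors are element-wise, and ``$\cdot$'' is the dot-product.

\subsection{Definitions}

\subsubsection{Service Instances and Loads}

Let $y_{k}(t)$ be the total resource consumption at cloud $k$ in slot $t$. Let $z_{kl}(t)$ be the total consumption of migrations from cloud $k$ to cloud $l$ between slots $t-1$ and $t$. These numbers, over all slots of the window, form a \emph{load vector} in $\mathbb{R}_{+}^{n}$, where $n=KT+K^{2}T$. Its \emph{total local load} is $\sum_{k,t}y_{k}(t)$.

Instances $i=1,\ldots,M$ arrive one at a time, and each runs for at least one slot. Instances inherited from the previous window count as arrivals in the first slot. Instance $i$ declares a maximum lifetime. Each sequence of locations covering that lifetime, within the window, contributes a known vector to the load. We write $\mathcal{V}_{i}\subset\mathbb{R}_{+}^{n}$ for the finite set of these vectors, which are denoted by $(\mathbf{a}_{i\boldsymbol{\lambda}},\mathbf{b}_{i\boldsymbol{\lambda}})$ in \cite{Wang}.

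An instance is \emph{early} if it leaves during the window before its declared lifetime ends, that is, if its departure is unpredictable. All other instances are \emph{regular}. The number of early instances is $R$.

\subsubsection{Costs}

The predicted cost of a load vector $\bs=(\mathbf{y},\mathbf{z})$ is the sum of local and migration costs,
\begin{align*}
D(\bs)\triangleq{} & \sum_{t,k}u_{k,t}(y_{k}(t))\\
 & +\sum_{t,k,l}w_{kl,t}(y_{k}(t-1),y_{l}(t),z_{kl}(t)),
\end{align*}
where loads preceding the window are given constants. The function $D$ does not vary with $M$.

\begin{assumption}\label{as:cost}
The function $D$ is convex on $\mathbb{R}_{+}^{n}$. It is a polynomial of degree at most $\Omega$, where $\Omega\geq1$, with non-negative coefficients. The linear coefficient of each $y_{k}(t)$ is at least some $\gamma>0$.
\end{assumption}

The costs in \cite[Proposition 4]{Wang} satisfy this assumption, since there each $u_{k,t}$ and $w_{kl,t}$ is a convex polynomial with non-negative coefficients and $u'_{k,t}(0)>0$.

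By inspection of each monomial, $D$ and $\nabla D$ are non-negative and non-decreasing on $\mathbb{R}_{+}^{n}$, and
\begin{align}
\nabla D(\bs)\cdot\bs & \leq\Omega\,(D(\bs)-D(\bzero)),\label{eq:euler}\\
D(\alpha\bs) & \leq\alpha^{\Omega}D(\bs)\qquad(\alpha\geq1).\label{eq:scale}
\end{align}

\subsection{Our Goal}

The offline optimum minimizes $D$ with knowledge of all arrival and departure times. Its load is $\bv^{*}=\sum_{i}\bv_{i}^{*}$, where $\bv_{i}^{*}\in\mathcal{V}_{i}$ for a regular instance. For an early instance, the optimum only has to cover the true lifetime, and we use nothing about its choice except $\bv_{i}^{*}\geq\bzero$.

Let $\bv$ be the online load at any moment when exactly $M$ instances have been placed. We wish to compare $D(\bv)$ with $D(\bv^{*})$. For a given class of inputs, the \emph{competitive ratio} $\Gamma(M)$ is the least $c\in[0,\infty]$ such that $D(\bv)\leq cD(\bv^{*})$ on all inputs with $M$ instances.

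\section{Online Service Placement}
\label{sec:online}

\subsection{Procedure}

In terms of loads, \cite[Algorithm 3]{Wang} starts from $\bzero$ and reacts to two kinds of events.
\begin{itemize}
\item \emph{Arrival.} If instance $i$ finds the load $\bs_{i}$, the algorithm adds a vector $\bv_{i}\in\mathcal{V}_{i}$ that minimizes $D(\bs_{i}+\bv_{i})$. Ties are broken arbitrarily.
\item \emph{Early departure.} The remaining slots of instance $i$ are canceled, so $\bv_{i}$ is replaced by a vector between $\bzero$ and $\bv_{i}$.
\end{itemize}
The load vector describes the whole window, so a departure at the declared time does not change it.

\subsection{Performance Analysis}

\subsubsection{Performance Gap}

Put $\bc_{i}\triangleq\bv_{i}^{*}$ if instance $i$ is regular, and $\bc_{i}\triangleq\bv_{i}$ if it is early. In both cases $\bc_{i}\in\mathcal{V}_{i}$.

\begin{proposition}\label{prop:gap}
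\textbf{(Performance Gap)} Suppose that Assumption \ref{as:cost} holds, and let $\bh$ be any vector with $\bh\geq\bc_{i}$ for all $i$. Then
\begin{equation}
D(\bv)\leq D\big(\Omega\,(\bv^{*}+(2R+1)\bh)\big).\label{eq:gap}
\end{equation}
\end{proposition}

\begin{proof}
Let
\[
\bp\triangleq\bv+(R+1)\bh,\qquad\bq\triangleq\bv^{*}+(2R+1)\bh,
\]
and $\bg\triangleq\nabla D(\bp)\geq\bzero$. Departures remove at most $R\bh$ in total, so $\bs_{i}\leq\bv+R\bh$ and hence $\bs_{i}+\bc_{i}\leq\bp$. The greedy rule, convexity, and monotonicity of $\nabla D$ give, in this order,
\begin{align}
D(\bs_{i}+\bv_{i})-D(\bs_{i}) & \leq D(\bs_{i}+\bc_{i})-D(\bs_{i})\nonumber\\
 & \leq\nabla D(\bs_{i}+\bc_{i})\cdot\bc_{i}\leq\bg\cdot\bc_{i}.\label{eq:step}
\end{align}
Departures do not raise the cost, and $D(\bp)-D(\bv)\leq\bg\cdot(R+1)\bh$ by convexity. Adding all these increments and using $\sum_{i}\bc_{i}\leq\bv^{*}+R\bh$, we get
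\[
D(\bp)-D(\bzero)\leq\bg\cdot\bq.
\]
By (\ref{eq:euler}), it follows that $\bg\cdot\bp\leq\bg\cdot\Omega\bq$. Since $D$ lies above its tangent plane at $\bp$,
\[
D(\Omega\bq)\geq D(\bp)+\bg\cdot(\Omega\bq-\bp)\geq D(\bp)\geq D(\bv).\qedhere
\]
\end{proof}

\subsubsection{Intuitive Explanation of the Padding}

The vector $(R+1)\bh$ acts as a fictitious last instance with only one possible placement, which both solutions must accept. Once it is placed, the online load dominates every load $\bs_{i}+\bc_{i}$ used in the comparison. One gradient then bounds every increment and also supplies the final tangent plane.

In \cite{Wang}, the tangent plane is taken at $\bv$. Gradients at other points must then be compared with $\nabla D(\bv)$, and most of the work goes into showing that the resulting ratio tends to one. That need not happen when some cloud stays lightly loaded. For example, let $D=y_{1}+y_{2}+y_{2}^{2}$, and let each instance consume one unit on either cloud. The online load is $(M,0)$, and one more unit on the second cloud triples its partial derivative, however large $M$ is. With the padding, no such ratio arises.

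\subsubsection{Polynomial Cost Functions}

We now impose \cite[Assumption 2]{Wang}, which makes the padding independent of the input.

\begin{assumption}\label{as:bounded}
In each slot, the local and migration consumptions of an instance are at most $a_{\max}$ and $b_{\max}$, respectively, and at most $B_{d}$ instances depart early.
\end{assumption}

The constants below may depend on $D$, $\Omega$, $T$, $a_{\max}$, $b_{\max}$, and $B_{d}$, but not on $M$ or on the input.

\begin{proposition}\label{prop:ratio}
\textbf{(Competitive Ratio)} Suppose that Assumptions \ref{as:cost} and \ref{as:bounded} hold, and let $\delta>0$.
\begin{enumerate}
\item[(a)] There is a constant $C_{\delta}$ such that every input satisfies
\[
D(\bv)\leq(\Omega^{\Omega}+\delta)D(\bv^{*})+C_{\delta}.
\]
\item[(b)] There is a constant $L_{\delta}$ such that
\[
D(\bv)\leq(\Omega^{\Omega}+\delta)D(\bv^{*})
\]
whenever the total local load of $\bv$ is at least $L_{\delta}$. Hence, on any class of inputs where this load tends to infinity uniformly as $M\to\infty$, we have $\Gamma(M)\leq\Omega^{\Omega}+\delta$ for all large $M$, and so $\Gamma(M)=O(1)$.
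\item[(c)] On inputs where every running instance has local consumption at least a fixed $a_{\min}>0$, wherever it is placed, $\Gamma(M)\leq\Omega^{\Omega}+O(M^{-1/\Omega})$ for all $M\geq1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bh$ have local entries $a_{\max}$ and migration entries $b_{\max}$, and put $\mathbf{b}\triangleq(2B_{d}T+1)\bh$. Since $R\leq B_{d}T$, (\ref{eq:gap}) and (\ref{eq:scale}) give $D(\bv)\leq\Omega^{\Omega}D(\bv^{*}+\mathbf{b})$. For $0<\eta<1$, convexity and (\ref{eq:scale}) give
\begin{align}
D(\bv^{*}+\mathbf{b}) & \leq(1-\eta)D\Big(\frac{\bv^{*}}{1-\eta}\Big)+\eta D\Big(\frac{\mathbf{b}}{\eta}\Big)\nonumber\\
 & \leq(1-\eta)^{1-\Omega}D(\bv^{*})+\eta^{1-\Omega}D(\mathbf{b}).\label{eq:mix}
\end{align}
A sufficiently small $\eta$ proves (a).

For (b), apply (a) with $\delta/2$. Since $D(\bv)\geq\gamma L_{\delta}$, a sufficiently large $L_{\delta}$ forces $D(\bv^{*})\geq2C_{\delta/2}/\delta$. The additive term is then at most $(\delta/2)D(\bv^{*})$.

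For (c), note that $D(\bv^{*})\geq\gamma a_{\min}M$. Take $\eta=\frac{1}{2}M^{-1/\Omega}$ and divide (\ref{eq:mix}) by $D(\bv^{*})$. The two terms on the right become $1+O(M^{-1/\Omega})$ and $O(M^{-1/\Omega})$.
\end{proof}

Part (b) is \cite[Proposition 4]{Wang}, with the growth of the load made explicit. It asks less than the original proof uses, since one large local load suffices.

\emph{Remark:} Without early departures, a constant ratio needs neither growth nor Assumption \ref{as:bounded}. Taking $R=0$ and $\bh=\bv^{*}$ in (\ref{eq:gap}) gives $D(\bv)\leq(2\Omega)^{\Omega}D(\bv^{*})$ on every such input. The analyses in \cite{KMS,LLN} give a better constant in this regime for their classes of costs.

\subsubsection{General Convex Cost Functions}

For completeness, we also record the intermediate bound \cite[Proposition 2]{Wang}. Let $\bv_{\max}$ be the element-wise maximum of the online loads so far.

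\begin{proposition}\label{prop:general}
In place of Assumption \ref{as:cost}, suppose that all $u_{k,t}$ and $w_{kl,t}$ are differentiable, convex, and non-decreasing for non-negative arguments, with $u_{k,t}(0)=0$ and $w_{kl,t}(\cdot,\cdot,0)=0$. Let $\phi,\psi\geq0$ satisfy
\begin{align*}
\nabla D(\bv_{\max}+\bc)\cdot\bc & \leq\phi\,\nabla D(\bv)\cdot\bc\quad\text{for all }\bc\in\textstyle\bigcup_{i}\mathcal{V}_{i},\\
\nabla D(\bv)\cdot\bv & \leq\psi\,D(\bv).
\end{align*}
Then $D(\bv)\leq D(\phi\psi\sum_{i}\bc_{i})$ for every choice of $\bc_{i}\in\mathcal{V}_{i}$. In particular, $D(\bv)\leq D(\phi\psi\bv^{*})$ if $R=0$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

The condition $\bc_{i}\in\mathcal{V}_{i}$ means that the comparison solution covers the declared lifetimes. The proof in \cite[Lemma 5]{Wang} needs it too, and the first example below shows that it cannot be removed.

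\section{Counterexamples Without Load Growth}
\label{sec:examples}

Both examples satisfy the stated hypotheses of \cite[Proposition 4]{Wang}. To reach $M$ instances, we append instances of zero consumption. By continuity, sufficiently small positive consumptions would serve as well.

\subsection{One Early Departure}

Let $K=T=2$, with local costs $y$ and with migration costs $z$ between the two slots. An instance declares a lifetime of two slots. It consumes $1$ in either slot on cloud $1$. On cloud $2$, it consumes $\varepsilon\in(0,1)$ in the first slot and $3$ in the second. Changing clouds consumes $3$.

Staying on cloud $1$ costs $2$, and every other sequence costs more than $3$, so the algorithm chooses cloud $1$. The instance then leaves after one slot. We get $D(\bv)=1$ and $D(\bv^{*})=\varepsilon$. Thus $\Gamma(M)=\infty$ for every $M$, and the $O(1)$ assertion fails. Here $D$ is linear, so $\phi=\psi=1$ is admissible in Proposition \ref{prop:general}.

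\subsection{No Early Departures}

This example is a small variant of the known lower bounds for greedy assignment of indivisible jobs \cite{CFKKM,Caragiannis}. Let $T=1$ and $K=100$, with local costs $u(y)=y+y^{2}$ and no migration. An initial instance consumes $9$ on cloud $1$ and $10$ elsewhere. It is followed by $99$ instances, the $j$th of which consumes $4$ on cloud $j$, $9$ on cloud $j+1$, and $10$ elsewhere.

The initial instance goes to cloud $1$. Inductively, the $j$th subsequent instance finds load $9$ on clouds $1,\ldots,j$ and no load elsewhere. It would add $u(13)-u(9)=92$ on cloud $j$, $u(9)=90$ on cloud $j+1$, and at least $u(10)=110$ elsewhere. It therefore goes to cloud $j+1$, and $D(\bv)=9000$.

Placing the $j$th of these instances on cloud $j$ instead costs $u(13)+98u(4)=2142$ in total. Hence $\Gamma(M)>4.2$ for every $M\geq100$, although $\Omega^{\Omega}=4$.

\section{Conclusions}
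\label{sec:conclusions}

We have given a short proof of the $\Omega^{\Omega}+\delta$ guarantee for greedy service placement under Assumptions \ref{as:cost} and \ref{as:bounded}. The guarantee holds on every input up to an additive constant, and as a pure ratio once the load is large. The simplification comes from taking the tangent plane at a padded load, which removes the comparison of gradient ratios and the study of their limits.

Proposition \ref{prop:gap} uses no structure of the sets $\mathcal{V}_{i}$ and no decomposition of $D$ by clouds or slots. It therefore applies unchanged to several resource types and to any convex polynomial with non-negative coefficients that couples them.

\appendices

\section{Proof of Proposition \ref{prop:general}}
\label{app:general}

We first check that $\nabla D$ is non-decreasing, which does not follow from convexity alone. Let $w$ be one of the migration costs and let $0<\eta<1$. Since $w(y/\eta,y'/\eta,0)=0$, monotonicity and convexity give
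\[
w(0,0,z)\leq w(y,y',z)\leq(1-\eta)\,w\Big(0,0,\frac{z}{1-\eta}\Big).
\]
Letting $\eta\to0$ shows that $w$ depends only on $z$. Thus $D$ is a sum of convex functions of one variable, and $\nabla D$ is non-decreasing.

The rest is a condensed form of the argument in \cite[Appendix C]{Wang}. Put $\bg\triangleq\nabla D(\bv)$ and $\bq\triangleq\sum_{i}\bc_{i}$. The first two inequalities in (\ref{eq:step}) hold for any $\bc_{i}\in\mathcal{V}_{i}$. Since $D(\bzero)=0$, $\bs_{i}\leq\bv_{\max}$, and departures do not raise the cost,
\[
D(\bv)\leq\sum_{i}\nabla D(\bv_{\max}+\bc_{i})\cdot\bc_{i}\leq\phi\,\bg\cdot\bq.
\]
Hence $\bg\cdot\bv\leq\psi D(\bv)\leq\bg\cdot\phi\psi\bq$, and convexity gives
\[
D(\phi\psi\bq)\geq D(\bv)+\bg\cdot(\phi\psi\bq-\bv)\geq D(\bv).
\]
If $R=0$, we may take $\bc_{i}=\bv_{i}^{*}$ for all $i$, which proves the last assertion. \qed

\end{document}
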